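# Closed Models of Uncertainty for Decision-Theoretic Planning with Additive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of uncertainty supports exact plan evaluation only if it is closed under projection. We ask which representations are closed. We assume that outcomes are finite in number, that values are monotone in utilities, that costs are additive, that plans may use any finite number of states, and that limits are included. We do not assume probabilities.

We show that every nontrivial closed model has an interval of risk parameters, and contains expected exponential utility for exactly the parameters in that interval. The interval determines the model if it is a point or is unbounded. Every other interval is shared by continuum many models. Consequently, the closed models that let the agent choose between actions form a single chain, indexed by the extended real line. The chain runs from classical planning, through Markov decision processes with exponential or linear utility, to two-player games. The only nontrivial closed models with an exact continuous encoding by finitely many numbers are single distributions with such utilities, and their best-case and worst-case limits. For unbounded intervals we determine the optimal order of the error of continuous encodings by $m$ numbers.

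## Introduction

Decision-theoretic planners usually describe the world by a ***single probability distribution (SPD)***. Projecting an action on a distribution gives another distribution, so the description does not grow with the plan. But exact probabilities are often unavailable, and abstraction destroys them even when they are available.

The proposed replacements have had trouble with closure. Chrisman (1992) used mass assignments. Doan (1996) pointed out that Chrisman's projection rule can lead out of that class, and introduced ***interval mass assignments (IMAs)***. Doan's rule stays within its class by enlarging the set of distributions, and he left the analysis of the resulting loss open. Affine trees followed (Ha & Haddawy 1996; Ha *et al.* 1998). Two questions lie behind this sequence of proposals. Which models of uncertainty are closed under projection? And how much precision must a representation of bounded size give up?

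This paper studies both questions for planning with additive costs. We identify a world with the function that gives its value in terms of the utilities of its outcomes. We require only that this function be monotone and commute with adding a constant. The contributions are as follows.

- We classify the closed models that allow choice between actions. There is exactly one for each $\alpha\in[-\infty,+\infty]$. For finite $\alpha$ it consists of the value functions of Markov decision processes with risk parameter $\alpha$. Thus probabilities and exponential utility are consequences of closure.
- Without choice, we show that every nontrivial closed model has an interval of risk parameters, and we determine exactly when the interval identifies the model.
- We determine which closed models have exact finite continuous encodings. For unbounded intervals we obtain matching bounds on the trade-off between size and precision.
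- We compute the closure, with costs, of any IMA action that is neither precise nor purely nondeterministic.

We begin with the SPD representation. We then define closed models and state the classification. Its proof rests on a plan that turns a local failure of convexity into a global attitude toward risk. We continue with precision and the application to IMAs, and end with related work.

## The SPD Representation

**Utility** For real $\theta\neq0$ let $u_\theta(t)=(e^{\theta t}-1)/\theta$, and let $u_0(t)=t$. We write $u$ when $\theta$ is clear, and apply $u$ and $u^{-1}$ to vectors coordinatewise. The function $u$ is increasing and satisfies

$$u(a+t)=u(a)+e^{\theta a}u(t).\qquad(1)$$

If outcome $i$ has payoff $x_i$ and probability $p_i$, the world is worth

$$E_{\theta,p}(x)=u_\theta^{-1}\Big(\sum_i p_i\,u_\theta(x_i)\Big).$$

For two outcomes we write $E_{\theta,q}$ when $p=(q,1-q)$. The value is continuous in $(\theta,p,x)$ and nondecreasing in $\theta$. If $p$ has full support, it tends to $\max_i x_i$ as $\theta\to+\infty$ and to $\min_i x_i$ as $\theta\to-\infty$.

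**Projection** Direct calculation gives

$$E_{\theta,p}\big(E_{\theta,q^1}(x),\dots,E_{\theta,q^k}(x)\big)=E_{\theta,\sum_j p_jq^j}(x),\qquad(2)$$

$$E_{\theta,p}(z+h)-E_{\theta,p}(z)=E_{\theta,p'}(h),\quad\text{where } p'_i\propto p_ie^{\theta z_i},\qquad(3)$$

$$E_{\theta,p}(h)=p\cdot h+\tfrac{\theta}{2}\operatorname{Var}_p(h)+O(|h|^3).\qquad(4)$$

Equation 2 is the SPD projection rule, and Equation 3 says that costs can be absorbed into the distribution. By Equation 4, if $E_{\theta,p}\le E_{\theta',p'}$ everywhere, then $p=p'$.

Let $\mathcal E_\theta$ be the set of all functions $c+E_{\theta,p}$, in any number of variables. Let $\mathcal E_{+\infty}$ consist of the functions $\max_{i\in I}(x_i+c_i)$, with $I$ a nonempty set of coordinates. Define $\mathcal E_{-\infty}$ in the same way with $\min$.

## World and Action Model

**Worlds** A *criterion* is a function $f:\mathbb R^n\to\mathbb R$ that is nondecreasing in each argument and satisfies $f(x+c\mathbf 1)=f(x)+c$. Examples are $E_{\theta,p}$, the lower and upper expected utilities of an IMA, and the value $\max(x,y)$ of a choice. We call $f$ *normalized* if $f(0)=0$. The *recentering* $f_z(h)=f(z+h)-f(z)$ is normalized, and

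$$\min_i h_i\le f_z(h)\le\max_i h_i.\qquad(5)$$

So criteria are 1-Lipschitz, and pointwise convergence of criteria is locally uniform. Every sequence of normalized $n$-ary criteria has a convergent subsequence.

**Actions** An action assigns a criterion $g_j$ to each state $j$. Projecting it on a world $f$ gives the world $f(g_1,\dots,g_k)$. A deterministic move to state $i$ with reward $c$, or cost $-c$, is the criterion $x_i+c$.

A ***closed model*** is a set $\mathcal C$ of criteria, of all finite arities, such that

1. every $x\mapsto x_i+c$ with $c\in\mathbb R$ is in $\mathcal C$;
2. $f(g_1,\dots,g_k)\in\mathcal C$ whenever $f,g_1,\dots,g_k\in\mathcal C$ have matching arities;
3. a criterion that is a pointwise limit of members of $\mathcal C$ is in $\mathcal C$.

Any family with the first two properties becomes a closed model when its limits are added. Closed models contain the recenterings of their members. The *trivial* model has only the criteria $x_i+c$. The model *generated* by a library of criteria is the smallest closed model containing it.

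The map $f(x)\mapsto-f(-x)$ takes closed models to closed models and $\mathcal E_\theta$ to $\mathcal E_{-\theta}$. We call this symmetry *duality*.

**Risk Parameters** For real $\theta$, call $f$ ***$\theta$-convex*** if for every $z$ there is a distribution $p$ with

$$f_z\ge E_{\theta,p}.$$

Call $f$ ***$\theta$-concave*** if the same holds with the inequality reversed. Each part of the next lemma has a dual.

**Lemma 1** *Let $f$ be a criterion and $\theta$ a real number.*

1. *$f$ is $\theta$-convex if and only if $F=u_\theta\circ f\circ u_\theta^{-1}$ is convex.*
2. *The $\theta$-convex criteria form a closed model.*
3. *The set of real $\theta$ for which $f$ is $\theta$-convex is closed, and contains every number below one of its members.*
4. *If $f$ is $\theta$-convex and $\theta'$-concave with $\theta\ge\theta'$, then $f\in\mathcal E_\theta$. If $\theta>\theta'$, then $f$ has the form $x_i+c$.*
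5. *$f$ is $\theta$-convex for all real $\theta$ if and only if $f\in\mathcal E_{+\infty}$.*

*Proof.* (1) Put $F_z=u\circ f_z\circ u^{-1}$. By Equation 1, $F_z$ arises from $F$ by an invertible affine change of the arguments and an increasing affine change of the value. So $F$ has a supporting affine minorant at $u(z)$ exactly when $F_z(w)\ge p\cdot w$ for some vector $p$ and all $w$. Such a $p$ is a distribution, because $F_z(w)\le\max_i w_i$. The inequality then says $f_z\ge E_{\theta,p}$. A function on an open convex set is convex exactly when it has a supporting minorant at every point.

(2, 3) The criterion $x_i+c$ is supported by a point mass. Composition is handled by Equation 2. Limits in $f$ or in $\theta$ are handled by taking a convergent subsequence of the distributions $p$. Smaller parameters are handled by monotonicity in $\theta$.

(4) We have $E_{\theta,p}\le f_0\le E_{\theta',p'}\le E_{\theta,p'}$. Hence $p=p'$ and all four functions coincide. If $\theta>\theta'$, Equation 4 gives $\operatorname{Var}_p\equiv0$, so $p$ is a point mass.

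(5) A member of $\mathcal E_{+\infty}$ is supported at $z$ by the point mass on a maximizing index. Conversely, fix $z$. Some index $i$ has $p_i\ge1/n$ in the supporting distribution for arbitrarily large $\theta$. Then $f_z(h)\ge h_i-(\log n)/\theta$, and so $f_z(h)\ge h_i$. Thus $f(x)-x_i$ attains its infimum $c_i$ at $z$. It follows that $f(x)=\max_i(x_i+c_i)$, taken over the indices for which this infimum is finite. ∎

If $f$ is twice continuously differentiable, the Hessian form of $F_z$ at $0$ is $h^{\top}\nabla^2f(z)h-\theta\operatorname{Var}_{\nabla f(z)}(h)$. So such an $f$ is $\theta$-convex exactly when

$$h^{\top}\nabla^2f(z)\,h\ \ge\ \theta\operatorname{Var}_{\nabla f(z)}(h)\quad\text{for all }z,h,\qquad(6)$$

and $\theta$-concave exactly when the reverse holds.

**The Interval of a Model** For a closed model $\mathcal C$ define, in $[-\infty,+\infty]$,

$$\alpha=\sup\{\theta:\text{every }f\in\mathcal C\text{ is }\theta\text{-convex}\},\qquad
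\beta=\inf\{\theta:\text{every }f\in\mathcal C\text{ is }\theta\text{-concave}\}.$$

By Lemma 1(2), these numbers can be computed from any generating library. By Lemma 1(4), $\alpha\le\beta$ unless $\mathcal C$ is trivial. We call $[\alpha,\beta]$ the *interval* of $\mathcal C$.

Let $\mathcal M[\alpha,\beta]$ be the closed model of all criteria that are $\theta$-convex for every real $\theta\le\alpha$ and $\theta$-concave for every real $\theta\ge\beta$. Lemma 1 and Equation 3 give $\mathcal M[\theta,\theta]=\mathcal E_\theta$ for every $\theta\in[-\infty,+\infty]$.

The interval is defined by inequalities that the criteria obey. The main theorem shows that it also governs what plans can build.

**Theorem 1** *Let $\mathcal C$ be a nontrivial closed model with interval $[\alpha,\beta]$.*

*(a) $\mathcal C\subseteq\mathcal M[\alpha,\beta]$, and $\mathcal E_\theta\subseteq\mathcal C$ if and only if $\theta\in[\alpha,\beta]$.*

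*(b) If $\alpha=\beta$, or $\alpha=-\infty$, or $\beta=+\infty$, then $\mathcal C=\mathcal M[\alpha,\beta]$.*

*(c) Every interval $[\alpha,\beta]\subseteq[-\infty,+\infty]$ occurs. If $-\infty<\alpha<\beta<+\infty$, it is the interval of continuum many closed models.*

A model that contains the choice $\max(x,y)$ contains $\mathcal E_{+\infty}$, and so has $\beta=+\infty$. This gives the classification of planning models.

**Corollary 1** *The closed models containing $\max(x,y)$ are exactly the distinct, nested models $\mathcal M[\alpha,+\infty]$ for $\alpha\in[-\infty,+\infty]$:*

| $\alpha$ | criteria | planning model |
|---|---|---|
| $+\infty$ | $\max_{i\in I}(x_i+c_i)$ | classical planning with costs |
| real | $\sup_{a\in A}\big(c_a+E_{\alpha,p_a}(x)\big)$ | Markov decision processes with utility $u_\alpha$ |
| $-\infty$ | all criteria | two-player zero-sum games |

Here the nonempty action set $A$ may be infinite, and the $c_a$ are bounded above. The descriptions in the last two rows come from Equation 9 below. A second consequence follows from Theorem 1(b) and Lemma 1(1).

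**Corollary 2** *For every library of criteria exactly one of the following holds. Either it generates all criteria, or a single change of variables $u_\theta$ makes all its plans convex or makes all of them concave.*

## Plan Model

This section proves Theorem 1. We are given one criterion that is not $\theta$-convex. It need not be smooth, and we have no random action to combine it with. From it we must build a criterion that is at least as risk averse as $E_{\theta,p}$ for stakes of every size.

**Finding a Direction** The first step isolates a small gamble that the criterion rejects whichever side of it is offered.

**Lemma 2** *If $f$ is not $\theta$-convex, there are $z$, a vector $h$ with $\|h\|_\infty\le1$, and $\gamma,\tau_0>0$ such that*

$$f_z\big(u_\theta^{-1}(\tau h)\big)\le-\gamma\tau^2\quad\text{for }|\tau|\le\tau_0.$$

*Proof.* By Lemma 1(1), $F$ rises strictly above its chord on some segment. Parametrize the segment by $t$, subtract the chord, and add a small positive multiple of $t^2$. The resulting continuous function has its maximum at an interior point $u(z)$. After recentering at $z$, we obtain a vector $k$, a number $s$ and $\gamma_1>0$ with

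$$F_z(tk)\le st-\gamma_1t^2\quad\text{for small }|t|.$$

Since $f_z$ commutes with adding constants, Equation 1 gives, for small $b$ and $w$,

$$F_z\big(b\mathbf 1+(1+\theta b)w\big)=b+(1+\theta b)F_z(w).$$

Take $b=st$, $h=k-s\mathbf 1$, $\tau=t/(1+\theta st)$ and $w=\tau h$. The argument on the left is then $tk$. Hence

$$F_z(\tau h)\le-\gamma_1t^2/(1+\theta st).$$

The maps $t\mapsto\tau$ and $u^{-1}$ both fix $0$ and have derivative $1$ there. The claim follows after rescaling $h$. ∎

**Repeating the Gamble** Let $f$ be a normalized $n$-ary criterion, let $\|h\|_\infty\le1$, and let $0<\eta<1/2$. We define a plan whose states are labelled by numbers $q\in[0,1]$. In state $q$ it applies $f$, and the $j$th effect leads to state $q+\eta h_j$. Near either end of $[0,1]$ the plan stops.

Formally, define normalized binary criteria $V_t^q(x,y)$ as follows. For every $t\ge0$, put $V_t^q=y$ if $q<\eta$, and $V_t^q=x$ if $q>1-\eta$. For the other $q$ put

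$$V_0^q=x,\qquad V_{t+1}^q=f\big(V_t^{q+\eta h_1},\dots,V_t^{q+\eta h_n}\big).\qquad(7)$$

Each $V_t^q$ is a finite composition of copies of $f$. The next lemma shows that the label $q$ comes to play the role of a probability.

**Lemma 3** *Suppose $f(u_\theta^{-1}(\tau h))\le-\gamma\tau^2$ for $|\tau|\le\tau_0$, where $\gamma,\tau_0>0$. For each $R\ge1$ there are $c,C>0$, depending only on $\theta,\gamma,\tau_0,R$, with the following property. If $0<\varepsilon<1$, $\eta\le c\varepsilon$ and $T\ge C/(\eta\varepsilon)^2$, then*

$$V_T^q(x,y)\le E_{\theta,q}(x,y)+\varepsilon\quad\text{for all }q\in[0,1]\text{ and }|x-y|\le R.$$

*If instead $f(u_\theta^{-1}(\tau h))\ge\gamma\tau^2$, then $V_T^q\ge E_{\theta,q}-\varepsilon$ under the same conditions.*

*Proof.* We may take $y=0$. By Equation 5 the claim is immediate when $|x|\le\varepsilon$, so let $\varepsilon\le|x|\le R$.

Put $v(q)=E_{\theta,q}(x,0)$, so that $u(v(q))=q\,u(x)$. The function $v$ is Lipschitz with a constant depending only on $\theta$ and $R$. Also $v(0)=0$ and $v(1)=x$. For small $c$, therefore, $|V_t^q-v(q)|\le\varepsilon$ at the stopping states.

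At any other state, Equation 1 gives

$$u\big(v(q+\eta h_j)-v(q)\big)=\tau h_j,\qquad\text{where }\tau=\eta\,e^{-\theta v(q)}u(x).$$

We have $c_1\eta\varepsilon\le|\tau|\le C_1\eta$ for positive constants depending on $\theta$ and $R$. For small $c$ this gives $|\tau|\le\tau_0$. With $\delta=\gamma(c_1\eta\varepsilon)^2$, the hypothesis yields

$$f\big(v(q+\eta h_1),\dots,v(q+\eta h_n)\big)\le v(q)-\delta.\qquad(8)$$

We claim that $V_t^q\le v(q)+\max(\varepsilon,R-t\delta)$ for all $q$. This holds for $t=0$ and at the stopping states. At the other states it passes from $t$ to $t+1$ by Equations 7 and 8, because $f$ is monotone and commutes with constants. Any $T\ge R/\delta$ now suffices.

The second statement has the same proof with the inequalities reversed. ∎

**Lemma 4** *If a closed model has a member that is not $\theta$-convex, then for every distribution $p$ it has a normalized member $\psi\le E_{\theta,p}$.*

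*Proof.* Apply Lemma 3 to the recentering supplied by Lemma 2, with $R=1/\varepsilon$. Let $\varepsilon\to0$ and pass to a convergent subsequence. This proves the claim for two outcomes. By Equation 2, every $E_{\theta,p}$ is a composition of binary criteria $E_{\theta,q}$. Replace each of them by its normalized minorant. ∎

**Proof of Theorem 1(a) and (b)** Lemma 1(3) gives $\mathcal C\subseteq\mathcal M[\alpha,\beta]$. The nontrivial model $\mathcal E_\theta=\mathcal M[\theta,\theta]$ has interval $[\theta,\theta]$, and a submodel has a subinterval. So $\mathcal E_\theta\subseteq\mathcal C$ implies $\theta\in[\alpha,\beta]$. The rest takes three steps.

*Step 1: the endpoints.* Suppose $\alpha$ is finite, and fix $p$. For every $\theta>\alpha$, Lemma 4 gives a normalized member of $\mathcal C$ below $E_{\theta,p}$. Letting $\theta\downarrow\alpha$ along a subsequence gives a normalized $\psi\in\mathcal C$ with $\psi\le E_{\alpha,p}$.

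Like every member of $\mathcal C$, the criterion $\psi$ is $\alpha$-convex. So for some $p'$,

$$E_{\alpha,p'}\le\psi\le E_{\alpha,p}.$$

This forces $p'=p$ and $\psi=E_{\alpha,p}$. Hence $\mathcal E_\alpha\subseteq\mathcal C$.

If $\alpha=-\infty$, take $p$ uniform. For every real $\theta$ there is $\psi\in\mathcal C$ with $\min\le\psi\le E_{\theta,p}$. Letting $\theta\to-\infty$ gives $\min\in\mathcal C$, so $\mathcal E_{-\infty}\subseteq\mathcal C$.

Dually, $\mathcal E_\beta\subseteq\mathcal C$ whenever $\beta>-\infty$. In particular, if $\alpha=\beta$ then $\mathcal C=\mathcal E_\alpha$. Assume from now on that $\alpha<\beta$.

*Step 2: unbounded intervals.* By duality let $\beta=+\infty$, so that $\max\in\mathcal C$. Let $g\in\mathcal M[\alpha,+\infty]$. For each $z$ there is a normalized $\psi_z\in\mathcal E_\alpha\subseteq\mathcal C$ with $\psi_z\le g_z$. For finite $\alpha$ this is the definition of $\alpha$-convexity. For $\alpha=-\infty$ take $\psi_z=\min$. Therefore

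$$g(x)=\sup_z\big(g(z)+\psi_z(x-z)\big).\qquad(9)$$

All the functions involved are 1-Lipschitz, so rational $z$ suffice. Thus $g$ is a limit of finite maxima of members of $\mathcal C$. This proves (b), and it proves (a) for unbounded intervals.

*Step 3: the interior of a bounded interval.* Let $\alpha<\theta<\beta$ be real. For $r\in[1/2,1]$ the criterion

$$g^r(x,y)=E_{\beta,1/2}\big(E_{\alpha,r}(x,y),\,E_{\alpha,r}(y,x)\big)$$

lies in $\mathcal C$ by Step 1. It is smooth, symmetric and normalized. So $g^r(t,-t)=\kappa(r)t^2/2+O(t^4)$, where $\kappa$ is continuous, $\kappa(1/2)=\alpha$ and $\kappa(1)=\beta$. Choose $r$ with $\kappa(r)=\theta$.

Since $u_{\theta'}^{-1}(\pm\tau)=\pm\tau-\theta'\tau^2/2+O(|\tau|^3)$, we have

$$g^r\big(u_{\theta'}^{-1}(\tau),u_{\theta'}^{-1}(-\tau)\big)=(\theta-\theta')\tau^2/2+O(|\tau|^3).$$

Take $f=g^r$ and $h=(1,-1)$ in Equation 7. The first half of Lemma 3 applies with parameter $\theta+\varepsilon$, and the second with parameter $\theta-\varepsilon$. For small $\eta$ and large $T$, the same plan therefore satisfies

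$$E_{\theta-\varepsilon,q}-\varepsilon\ \le\ V_T^q\ \le\ E_{\theta+\varepsilon,q}+\varepsilon\quad\text{on }|x-y|\le1/\varepsilon.$$

Letting $\varepsilon\to0$ gives $E_{\theta,q}\in\mathcal C$. Equation 2 then gives $\mathcal E_\theta\subseteq\mathcal C$. ∎

**Proof of Theorem 1(c)** The model $\mathcal M[\alpha,\beta]$ contains $\mathcal E_\alpha$ and $\mathcal E_\beta$, so its interval is $[\alpha,\beta]$.

Now let $\alpha<\beta$ be real, put $B=\max(|\alpha|,|\beta|)$, and let $0<r<\pi/(2B)$. Let $\mathcal A_r$ consist of the criteria that extend holomorphically to the convex domain

$$\{z\in\mathbb C^n:\ \max_i\operatorname{Im}z_i-\min_i\operatorname{Im}z_i<r\}$$

and there satisfy $\min_i\operatorname{Im}z_i\le\operatorname{Im}f(z)\le\max_i\operatorname{Im}z_i$.

This class contains $x_i+c$ and is closed under composition. It is closed under limits by Montel's theorem, since holomorphic functions with locally uniformly bounded imaginary parts and bounded values at $0$ form a normal family. It contains $\mathcal E_\theta$ for $|\theta|\le B$. This is clear for $\theta=0$. For other $\theta$, the numbers $e^{\theta z_i}$ span a sector of angle less than $\pi$, and their convex combinations are nonzero and stay in that sector. Hence $\mathcal A_r\cap\mathcal M[\alpha,\beta]$ is a closed model with interval $[\alpha,\beta]$.

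To separate these models, take $r<s<r'<\pi/(2B)$. Put $\sigma(w)=1/(1+e^{-w})$ and, for small $\lambda>0$,

$$L(w)=\frac{\alpha+\beta}{2}\,w+\frac{\lambda}{s^2+w^2},\qquad
\phi(t)=\int_0^t\sigma(L(w))\,dw,\qquad f(x,y)=y+\phi(x-y).$$

On the real line, $0<\phi'<1$ and $\phi''=L'\phi'(1-\phi')$. Also $\alpha\le L'\le\beta$ there when $\lambda$ is small. By Equation 6, $f\in\mathcal M[\alpha,\beta]$.

On the strip $|\operatorname{Im}w|<r$ we have $|\operatorname{Im}L|<\pi/2$ when $\lambda$ is small. Then $e^{L}$ and $e^{-L}$ have positive real parts, so $0<\operatorname{Re}\phi'<1$. Integrating vertically shows that $\operatorname{Im}\phi(w)$ lies between $0$ and $\operatorname{Im}w$. Thus $f\in\mathcal A_r$.

If $f$ were in $\mathcal A_{r'}$, then $e^L=\phi'/(1-\phi')$ would be meromorphic at $w=is$. But it has an essential singularity there. So the models are pairwise distinct. There are at most continuum many models altogether, because the criteria of each arity form a separable metrizable space. ∎

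**Plan Size** When choice is available and the risk parameter has some slack, the construction has polynomial size.

**Proposition 1** *Fix a criterion $f$ that is not $\theta$-convex, a $\theta$-convex criterion $g$ of arity $k$, and $R\ge1$. Some plan built from $f$, choices and costs, with a number of states polynomial in $1/\varepsilon$, has value within $\varepsilon$ of $g$ on $[-R,R]^k$.*

*Proof.* Use Equation 9 with $\psi_z\in\mathcal E_\theta$, and restrict $z$ to a grid of mesh $\varepsilon$ in $[-R,R]^k$. As in Lemma 4, replace each $\psi_z$ by a composition of $k-1$ plans from Lemma 3, with range $4R$. The result lies between $g-2\varepsilon$ and $g+k\varepsilon$.

With $\eta=c\varepsilon$, each of these plans has length $T=O(\varepsilon^{-4})$. Its label $q$ depends only on how often each of the $n$ effects of $f$ has occurred. So it reaches at most $(T+1)^{n+1}$ pairs $(t,q)$. There are $O(\varepsilon^{-k})$ grid points. Rescaling $\varepsilon$ finishes the proof. ∎

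## Precision of Projection

Suppose a planner stores a projected world on $n\ge2$ outcomes as $m$ real numbers, and later recovers its value for utilities in $[0,1]^n$. The least achievable worst-case error in a model $\mathcal C$ is

$$\ell_m=\inf_{\Phi,D}\ \sup_f\ \max_{x\in[0,1]^n}\big|f(x)-D(\Phi(f),x)\big|.$$

Here $f$ ranges over the normalized $n$-ary members of $\mathcal C$. The encoder $\Phi$ maps them continuously into $\mathbb R^m$, and the decoder $D$ is arbitrary. Continuity prevents a single number from storing unlimited information. The classification reduces the study of $\ell_m$ to standard approximation arguments.

**Theorem 2** *Fix $n\ge2$ and a nontrivial closed model with interval $[\alpha,\beta]$.*

*(a) If $\alpha=\beta$, then $\ell_m=0$ for $m\ge n$. If $\alpha<\beta$, then $\ell_m>0$ for every $m$.*

*(b) If exactly one of $\alpha,\beta$ is infinite, then $\ell_m=\Theta(m^{-2/(n-1)})$.*

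*(c) If $\alpha=-\infty$ and $\beta=+\infty$, then $\ell_m=\Theta(m^{-1/(n-1)})$.*

*Proof.* (a) The normalized members of $\mathcal E_\alpha$ are parametrized by $p$, or, for $\alpha=\pm\infty$, by the numbers $e^{\pm c_i}$, with $0$ for absent indices. In each case the parametrization is a continuous bijection from a compact subset of $\mathbb R^n$. Its inverse is an exact encoder.

If $\alpha<\beta$, choose nonzero reals $\theta,\theta'$ in the interval with $\theta/\theta'$ not an integer. Put

$$G(t)=\exp\big(\theta E_{\theta',1/2}(t,0)\big)=\big((1+e^{\theta't})/2\big)^{\theta/\theta'}.$$

The translates of $G$ span a space of infinite dimension. Otherwise their span would be closed under differentiation, so $G$ would solve a linear differential equation with constant coefficients and would be entire. But $G'/G$ has the non-integer residue $\theta/\theta'$ at $i\pi/\theta'$.

Choose $m+2$ linearly independent translates $G(t+c_j)$. By analyticity they are independent on $[0,1]$. Let $g_j$ be the recentering of $E_{\theta',1/2}$ at $(c_j,0)$. By Theorem 1(a), the normalized criteria $f^p=E_{\theta,p}(g_1,\dots,g_{m+2})$ lie in $\mathcal C$. We view them as $n$-ary criteria that ignore the other arguments. Since

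$$e^{\theta f^p(t,0)}=\sum_j p_j\,G(t+c_j)/G(c_j),$$

different $p$ give different functions on the unit cube.

Take an $m$-sphere inside the simplex of distributions $p$. By compactness, the criteria at antipodal points differ by at least some $\delta>0$. By the Borsuk–Ulam theorem, every continuous encoder gives the same code to some antipodal pair. So $\ell_m\ge\delta/2$.

*Lower bounds in (b) and (c).* Put $d=n-1$ and $t=(x_i-x_n)_{i<n}$. Place $m+1$ disjoint cubes $t_j+(0,s)^d$ inside $(0,1)^d$, with $s=\Theta(m^{-1/d})$. Let $b$ be a smooth function with compact support in $(0,1)^d$ and $\max|b|=1$. Choose a real $\theta\in(\alpha,\beta)$ and let $p$ be uniform. For $a\in\mathbb R^{m+1}$ with $\|a\|_\infty=1$, put

$$f^a(x)=E_{\theta,p}(x)+\lambda s^k\sum_j a_j\,b\big((t-t_j)/s\big),$$

where $k=2$ in (b) and $k=1$ in (c).

On the support of the perturbation, the partial derivatives of $E_{\theta,p}$ are bounded away from zero. The gradient of the perturbation is $O(\lambda)$. So $f^a$ is a normalized criterion for a small $\lambda$ independent of $m$.

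When $k=2$, the Hessian of the perturbation is also $O(\lambda)$, and it annihilates $\mathbf 1$. The ratio of the Hessian form to the variance in Equation 6 is then $\theta+O(\lambda)$. Thus in both cases $f^a\in\mathcal M[\alpha,\beta]=\mathcal C$.

By Borsuk–Ulam, some $f^a$ and $f^{-a}$ share a code. They differ by $2\lambda s^k$ at a point of $[0,1]^n$, so $\ell_m\ge\lambda s^k$.

*Upper bounds.* It suffices to recover $\phi(t)=f(t,0)$ on $[-1,1]^d$. For (c), store its values on a grid of mesh $O(m^{-1/d})$.

For (b), assume by duality that $\alpha$ is finite. The Hessian of $E_{\alpha,p}$ has norm at most $|\alpha|$. So at each $w$ there is a vector $\xi$ of Euclidean norm at most $1$ with

$$\phi(w+h)\ge\phi(w)+\xi\cdot h-|\alpha|\,|h|^2/2\quad\text{for all }h.$$

In particular $\phi(w)+|\alpha|\,|w|^2/2$ is convex. Let $A=2|\alpha|+1$ and

$$\tilde\phi(t)=\min_w\big(\phi(w)+A|t-w|^2/2\big).$$

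Then $\tilde\phi-A|t|^2/2$ is concave, being a minimum of affine functions. Also $\tilde\phi+A|t|^2/2$ is convex, because it is the minimum over $w$ of the jointly convex function $\phi(w)+A|w|^2/4+A|t-w/2|^2$. Hence $\tilde\phi$ has a Lipschitz gradient, with a constant depending only on $A$.

Store the values of $\tilde\phi$ on a grid of mesh $O(m^{-1/d})$ in $[-2,2]^d$. These values depend continuously on $f$, since the minimizers satisfy $|t-w|\le2$. Interpolation recovers $\tilde\phi$ within $O(m^{-2/d})$.

For $t=w+\xi/A$, the minimum defining $\tilde\phi(t)$ is attained at $w$. So for $w\in[-1,1]^d$,

$$\phi(w)=\max_{t\in[-2,2]^d}\big(\tilde\phi(t)-A|t-w|^2/2\big).$$

This recovers $\phi$ with the same error. ∎

## An Application to Interval Mass Assignments

An IMA with closed intervals represents a polytope $K$ of distributions. Its expected utility bounds are the criteria

$$\underline E_K(x)=\min_{p\in K}p\cdot x,\qquad \overline E_K(x)=\max_{p\in K}p\cdot x.$$

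In Doan's semantics the true distribution is selected separately at each state and step. The exact bounds of a plan are therefore compositions of the bounds of its actions. Our costs correspond to a metric attribute that enters the utility additively and is not tested by action conditions.

The next theorem shows that almost every IMA has the same closure, however narrow its intervals are.

**Theorem 3** *Let $K$ be a nonempty compact convex set of distributions on finitely many outcomes. Suppose $K$ is neither a single distribution nor the set of all distributions on some subset of the outcomes. Then $\underline E_K$ generates the model $\mathcal M[-\infty,0]$ of all concave criteria, and $\overline E_K$ generates the model $\mathcal M[0,+\infty]$ of all convex criteria. Together with choice, $\underline E_K$ generates all criteria.*

*Proof.* Let $f=\underline E_K$. If $f$ were $\theta$-convex for a real $\theta$, we would have $E_{\theta,p}\le f\le E_{0,q}$ for some $p$ and every $q\in K$. This forces $K=\{p\}$. So $\alpha=-\infty$. Since $f$ is concave, $\beta\le0$.

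Suppose $f$ is $\theta$-concave for some $\theta<0$. For each $z$, positive homogeneity gives a distribution $p$ with

$$t f(z)=f_z(tz)\le E_{\theta,p}(tz)\quad\text{for }|t|<1.$$

By Equation 4, $f(z)=p\cdot z$ and $\operatorname{Var}_p(z)=0$. So $f(z)$ is always a coordinate of $z$.

If $z$ has distinct coordinates, continuity gives $f(x)=x_i$ near $z$ for a single $i$. Any $q\in K$ minimizing $q\cdot z$ then satisfies $q\cdot x\ge x_i$ near $z$, with equality at $z$. Hence $q$ is the point mass on $i$.

Let $I$ index the point masses in $K$. We have shown that $f(z)=\min_{i\in I}z_i$ on a dense set, and so everywhere. Then $K$ is the set of all distributions on $I$, contrary to hypothesis. Thus $\beta=0$, and the claims follow from Theorem 1(b) and duality. ∎

By Theorem 2, no continuous encoding by finitely many numbers is exact on these closures. For lower expected utility on $n$ outcomes, the best error with $m$ numbers has order $m^{-2/(n-1)}$. If the agent also makes choices during execution, it has order $m^{-1/(n-1)}$.

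## Related Work and Discussion

Chrisman (1992), Doan (1996), Ha & Haddawy (1996) and Ha *et al.* (1998) propose particular representations and study their projection rules. In decision theory, Sarin & Wakker (1998) introduced *sequential consistency*, the requirement that the same family of models be used throughout a decision tree. They examined the multiple-priors, rank-dependent and betweenness families. Recursive versions of multiple priors (Epstein & Schneider 2003) and of concave criteria (Maccheroni, Marinacci, & Rustichini 2006) are well known. These works examine given families, whereas Theorem 1 ranges over all closed models.

The closest characterizations of exponential utility start from probabilities. Gerber (1974) and Kupper & Schachermayer (2009) obtain it from time consistency for evaluations that depend only on the distribution of the payoff. Mu *et al.* (2024) obtain mixtures of the $E_\theta$ from monotonicity and additivity over independent payoffs. Theorem 1 assumes no reference distribution, convexity or smoothness. To our knowledge, the classification is new.

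Several ingredients are borrowed.

- Risk-sensitive Markov decision processes are due to Howard & Matheson (1972). Grand-Clément & Petrik (2022) use an exponential change of variables to obtain convex formulations of regularized robust Markov decision processes. Corollary 2 is a converse: some $u_\theta$ works for every library that does not generate all criteria. Pal & Wong (2018) study a related exponential concavity.
- The case $\alpha=-\infty$ of Equation 9 is the minimax representation of Rubinov & Singer (2001). See Akian, Gaubert, & Hochart (2018) for its history and extensions.
- The idea that small gambles reveal a risk coefficient goes back to Pratt (1964), and Skiadas (2013) studies small-risk limits of smooth recursive criteria. Lemma 3 is a comparison argument of the kind used for monotone schemes (Barles & Souganidis 1991).
- The quantity $\ell_m$ and the use of Borsuk–Ulam follow DeVore, Howard, & Micchelli (1989). The quadratic rate is familiar from convex sets (Dudley 1974), and the regularization is that of Lasry & Lions (1986). Theorem 2 adds that these rates hold for every closed model with a nondegenerate unbounded interval.

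The results have limits. The proofs use arbitrary additive costs and an unbounded number of intermediate states. The precision bounds are worst-case bounds over a whole model, so they do not conflict with the good pruning that Doan observed in particular domains. Finally, for a bounded nondegenerate interval we have identified the smallest model, generated by $\mathcal E_\alpha$ and $\mathcal E_\beta$, and the largest, $\mathcal M[\alpha,\beta]$. We have not described all of the continuum of models between them. None of those models allows a choice between actions.
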